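\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathsf{T}}

\begin{document}

\title{Secret Superposition Can Lose a Factor Linear in the Number of Degraded Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends independent confidential messages to $K$ receivers over a discrete memoryless channel. The receivers are physically degraded, and the channel of an external eavesdropper is arbitrary. Superposition coding with random binning is known to be optimal when the eavesdropper is more noisy than every receiver. We show that without this assumption its worst-case loss is a factor between $(K+1)/2$ and $K$. The same holds if the scheme may use channel prefixing, coded time sharing, and any number of letters fixed before the channel is chosen. On our channels, secret superposition is essentially no better than time division. Yet all receivers can simultaneously obtain almost half of their single-user secrecy capacities. The channels have very large alphabets and are built from quadratic polynomials over finite fields. Their analysis rests on two entropy inequalities proved by the polynomial method. Finally, we obtain a finite-alphabet slowly fading wire-tap channel with $K$ degraded states on which layered coding attains about $1/K$ of the average secrecy capacity, while another code attains half of it.
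\end{abstract}

\section{Introduction}
Shannon \cite{sh} measured secrecy by the uncertainty that remains at an adversary. Wyner \cite{wy} showed that channel noise can create this uncertainty without a key, and Csisz\'ar and K\"orner \cite{ck} found the secrecy capacity for one receiver and an arbitrary eavesdropper. Broadcasting without an eavesdropper is equally well understood when the receivers are degraded, since Cover's superposition coding is then optimal \cite{cov,ber,gal}.

Bagherikaram, Motahari and Khandani \cite{bmk} studied the combination of the two models, the broadcast channel with an eavesdropper (BCE). They gave a general inner bound and proved that their Secret Superposition Scheme is optimal when $X\to Y_1\to Y_2\to Z$. They also applied it to slow fading through the broadcast strategy of \cite{ss}. Remark 4 of \cite{bmk} asserts that the capacity theorem needs only the legitimate receivers to be degraded.

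Other capacity theorems for ordered receivers keep an assumption on the eavesdropper. Choo and Wong \cite{cw} treated $K$ receivers with a degraded eavesdropper, and Ekrem and Ulukus \cite{eu} allowed it to be more noisy than every receiver. Benammar and Piantanida \cite{bp} settled the case of two ordered receivers with an eavesdropper degraded with respect to the stronger one. They also gave a general Marton-type inner bound for two receivers. The Gaussian multiple-antenna case was solved in \cite{eu2}. When secrecy is replaced by covertness, Steinberg and Wigger \cite{sw} recently proved superposition optimal for degraded receivers.

Several single-letter inner bounds are known to be loose when the receivers are not degraded. Nair and Yazdanpanah \cite{ny} showed this for superposition coding with three receivers and two degraded message sets. Huang, Liu and Liu \cite{hll} showed it for Marton's region, with a certified gap of the order of $10^{-6}$ nats. Structured codes are also known to outperform Gaussian codebooks in secrecy problems with several transmitters \cite{hy}. We know of no published lower bound on the worst-case loss of secret superposition, with prefixing and time sharing, for degraded receivers.

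In this paper, we determine that loss to within a factor of two. Time division among the receivers never loses more than a factor $K$. We construct physically degraded channels on which secret superposition loses a factor arbitrarily close to $(K+1)/2$. Thus a scheme that is optimal for each of the two underlying problems has, for their combination, a worst-case guarantee of the same order as time division.

The construction borrows three ideas. The overlap between a row and a column of a bivariate polynomial is familiar from key predistribution \cite{blom}. Comparing output entropies uniformly over all inputs, using channel coefficients unknown to the transmitter, follows Davoodi and Jafar \cite{dj}. Our two comparisons are proved by the polynomial method, as developed for Kakeya sets and mergers \cite{dvir,dw,eot} and for joints \cite{gk,qui}.

Section II describes the model, and Section III states the main theorem. Section IV constructs the channel. Section V treats slow fading, and Section VI concludes. The longer proofs are in the appendices.

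\section{Preliminaries}
All alphabets are finite and logarithms are to base two. A superscript denotes a sequence in time. We write $V_{>k}$ for $(V_{k+1},\dots,V_K)$, and similarly $V_{<k}$ and $V_{\ge k}$.

A $K$-receiver BCE is a memoryless channel $P(y_1,\dots,y_K,z|x)$. A code of length $n$ has a stochastic encoder, which maps independent uniform messages $W_k\in\{1,\dots,2^{nR_k}\}$ to $X^n$. Receiver $k$ estimates $W_k$ from $Y_k^n$.

\begin{defi}
A tuple $(R_1,\dots,R_K)$ is achievable if there are codes whose error probability and leakage rate $\frac1n I(W_1,\dots,W_K;Z^n)$ both tend to zero. The secrecy capacity region $\mathcal C$ is the closure of the set of such tuples.
\end{defi}

\begin{defi}
The BCE has degraded receivers if $X\to Y_1\to\dots\to Y_K$ is a Markov chain. Nothing is assumed about $Z$.
\end{defi}

By \cite{ck}, the largest rate available to receiver $k$ alone is
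\[
C_k=\max_{V\to X\to(Y_k,Z)}\;[I(V;Y_k)-I(V;Z)].
\]
The \emph{time-division region} $\mathcal T$ is the convex hull of the origin and the $K$ points at distance $C_k$ along the $k$th axis. If all $C_k$ are positive, it is the set of $R\ge0$ with $\sum_kR_k/C_k\le1$. Since $R_k\le C_k$ throughout $\mathcal C$,
\begin{equation}\label{triv}
\mathcal T\subseteq\mathcal C\subseteq K\mathcal T .
\end{equation}

\section{The Loss of Secret Superposition}
We define the superposition region with both channel prefixing and coded time sharing, so that the loss cannot be blamed on their absence.

\begin{defi}
For a Markov chain $U_{K+1}\to U_K\to\dots\to U_1\to X\to(Y_1,\dots,Y_K,Z)$, let
\[
\Delta_k=I(U_k;Y_k|U_{k+1})-I(U_k;Z|U_{k+1}).
\]
The secret superposition region $\mathcal S_1$ is the closure of the set of $R\ge0$ that satisfy, for some such chain,
\begin{equation}\label{sup}
\sum_{j\ge k}R_j\le\sum_{j\ge k}\Delta_j,\qquad k=1,\dots,K.
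\end{equation}
The region $\mathcal S_\ell$ is obtained by applying this definition to $\ell$ uses of the channel and dividing the rates by $\ell$.
\end{defi}

The variable $U_{K+1}$ makes $\mathcal S_\ell$ convex. Taking $U_j$ constant for $j>k$ and $U_j=V^\ell$ for $j\le k$ shows that $\mathcal T\subseteq\mathcal S_\ell$.

\begin{rem}\label{known}
The regions of \cite[Theorem 2]{bmk} and \cite[Theorem 1]{eu}, with private messages only, lie in $\mathcal S_1$: take $U_{K+1}$ constant and $U_1=X$. For $K=2$, so do the Marton-type bounds of \cite[Theorem 1]{bmk} and \cite[Theorem 2]{bp}. Indeed, both imply
\begin{align*}
R_2&\le I(V_0V_2;Y_2|T)-I(V_0V_2;Z|T),\\
R_1+R_2&\le I(V_0V_2;Y_2|T)+I(V_1;Y_1|TV_0)-I(V_1;V_2|TV_0)-I(V_0V_1V_2;Z|T)
\end{align*}
for some $(T,V_0,V_1,V_2)$. Put $U_3=T$, $U_2=(T,V_0,V_2)$ and $U_1=(U_2,V_1)$. Then (\ref{sup}) follows from $I(V_1;Y_1|TV_0)-I(V_1;V_2|TV_0)\le I(V_1;Y_1|U_2)$.
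\end{rem}

The following theorem is our main result.

\begin{thm}\label{main}
For every $K\ge2$, $\ell\ge1$ and $0<\epsilon<1$, there is a $K$-receiver BCE with degraded receivers such that $0<C_{k+1}\le\epsilon C_k$ for $k<K$,
\[
\mathcal S_\ell\subseteq(1+\epsilon)\mathcal T,
\qquad\text{and}\qquad
(1-\epsilon)\Big(\frac{C_1}{2},\dots,\frac{C_{K-1}}{2},\,C_K\Big)\in\mathcal C .
\]
Consequently, the least constant $\Gamma_{K,\ell}$ such that $\mathcal C\subseteq\Gamma_{K,\ell}\,\mathcal S_\ell$ for every $K$-receiver BCE with degraded receivers satisfies
\[
\frac{K+1}{2}\le\Gamma_{K,\ell}\le K .
\]
\end{thm}
The proof is completed at the end of Section IV.

\begin{rem}
For $K=2$, all the inner bounds of Remark \ref{known} can miss the capacity region by a factor arbitrarily close to $3/2$. In particular, the extension asserted in \cite[Remark 4]{bmk} does not hold. It cannot be repaired by prefixing, time sharing, Marton coding, or passing to a fixed number of letters.
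\end{rem}

\section{A BCE with Degraded Receivers and a Linear Gap}
\subsection{Two Views of a Quadratic Polynomial}
Let $q\ge5$ be prime and $L=\log q$. Let $\mathcal P_q$ be the six-dimensional space of polynomials $P(x,y)$ over $\F_q$ of total degree at most two. Write $P^\tr(x,y)=P(y,x)$, and let $c(P)$ be the coefficient of $x^2$. For a \emph{seed} $(g,s)\in\F_q^2$, define
\[
A_{g,s}(P)=P(x,g)+s\,x\,\frac{\partial P}{\partial y}(x,g),\qquad B_g(P)=P(x,g).
\]
Both are polynomials in $x$ of degree at most two, and we identify them with vectors in $\F_q^3$. The view $A$ is meant for a receiver and the view $B$ for the eavesdropper.

The first lemma describes what happens when $P$ and $P^\tr$ are both observed.

\begin{lem}\label{alg}
Let $(g,s)$ and $(h,t)$ be seeds.
\begin{enumerate}
\item[(a)] $\Lambda_0=(x-h)(y-g)$ satisfies $B_g(\Lambda_0)=B_h(\Lambda_0^\tr)=0$.
\item[(b)] $\Lambda_1=(x-h)(y-g-sx)$ satisfies $A_{g,s}(\Lambda_1)=B_h(\Lambda_1^\tr)=0$ and $c(\Lambda_1)=-s$.
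\item[(c)] If $st(sh^2-tg^2)\ne0$, then $A_{g,s}(P)$ and $A_{h,t}(P^\tr)$ determine $P$.
\end{enumerate}
\end{lem}

The second lemma compares single views under an arbitrary input distribution.

\begin{lem}\label{ent}
Let $(P,S)$ be any random pair with $P\in\mathcal P_q$. Let $(g,s)$ be uniform and independent of $(P,S)$, and put $\theta=14+5\log L$. With all entropies conditioned on the seed,
\begin{align}
H(A_{g,s}(P)|S)&\ge H(B_g(P)|S)-\theta,\label{e1}\\
H(A_{g,s}(P),c(P)|S)&\le H(B_g(P)|S)+L+\theta.\label{e2}
\end{align}
\end{lem}
Both lemmas are proved in Appendix \ref{appC}.

Informally, (\ref{e2}) says that $A$ has an advantage over $B$ only to the extent that $c$ can be predicted from $A$. Our channel uses $c$ as a one-time pad for the inputs of the weaker receivers, so a single-letter advantage for one receiver exposes all weaker ones. Lemma \ref{alg} offers a way out across two letters. Two $A$-views reveal more than two $B$-views, while an $A$-view and a $B$-view together leave the pad unknown.

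\subsection{Channel Model}
Fix $K$ and $\ell$, and let $m$ be a large integer. All $o(\cdot)$ terms refer to $m\to\infty$ and are uniform over auxiliary random variables. Put
\[
N_K=m,\qquad N_k=N_{k+1}^3\quad(0\le k<K),\qquad n=N_0 .
\]
Let $r_k=N_k/n$ for $1\le k\le K$, and $r_0=1-\sum_{k\ge1}r_k$. Choose primes with $q_K\ge mn$ and $q_k\ge q_{k+1}^{m^2}$, and let $L_k=\log q_k$. Then
\begin{equation}\label{scales}
r_0=1-o(1),\qquad r_{k+1}\le r_k/m^2,\qquad L_{k+1}\le L_k/m^2\qquad(1\le k<K).
\end{equation}

The input is $X=(X_1,\dots,X_K)$. Its $k$th \emph{component} $X_k=(P_k,P_k')\in\mathcal P_{q_k}^2$ has two \emph{ports}. At each use, the channel draws the following variables, independently of each other and of the input:
\begin{itemize}
\item a \emph{mode} $J\in\{0,\dots,K\}$ with $\Pr(J=j)=r_j$;
\item a uniform seed for each port of each component;
\item for each $k<j$, a uniformly random function $G_{jk}:\mathcal P_{q_j}^2\to\F_{q_k}^2$.
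\end{itemize}
Together these form the \emph{state}. The state is part of every output, and the transmitter does not know it.

Let $A_k$, $B_k$ and $c_k$ be the pairs obtained by applying $A$, $B$ and $c$ to the two ports of $X_k$, each port with its own seed. Define the \emph{differences} and the \emph{tests} by
\[
D_k=P_k-(P_k')^\tr,\qquad T_{jk}=\big(A_k,\;c_k+G_{jk}(X_j)\big)\quad(k<j).
\]
Apart from the state, the outputs are as follows.
\[
\begin{array}{c|c|c|c}
\text{mode}&Y_k\text{ for }k\le j&Y_k\text{ for }k>j&Z\\ \hline
j=0&&D_{>0}&D_{>0}\\
j\ge1&(D_{>j},A_j)&D_{>j}&(D_{>j},B_j,T_{j1},\dots,T_{j,j-1})
\end{array}
\]
The output $Y_{k+1}$ is obtained from $Y_k$ by deleting $A_k$ when $J=k$. Hence the receivers are physically degraded.

\subsection{Bounds on the Two Regions}
\begin{thm}\label{ach}
For this channel and each $\kappa\in\{1,\dots,K\}$, there is an achievable tuple with
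\[
R_k=(1-o(1))r_kL_k\quad(k<\kappa),\qquad R_\kappa=(2-o(1))r_\kappa L_\kappa,\qquad R_k=0\quad(k>\kappa).
\]
\end{thm}
The proof is given in Appendix \ref{appA}.

\begin{thm}\label{conv}
For this channel, every $R\in\mathcal S_\ell$ satisfies
\[
\sum_{k=1}^K\frac{R_k}{2r_kL_k}\le1+o(1).
\]
\end{thm}
The proof is given in Appendix \ref{appB}.

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Theorem \ref{ach} with $\kappa=k$ gives $C_k\ge(2-o(1))r_kL_k$. Theorem \ref{conv} and $\mathcal T\subseteq\mathcal S_\ell$ give $C_k\le(2+o(1))r_kL_k$. For large $m$, the three assertions about the channel now follow from (\ref{scales}), Theorem \ref{conv}, and Theorem \ref{ach} with $\kappa=K$.

The achievable point has $\sum_kR_k/C_k=(1-\epsilon)(K+1)/2$, whereas this sum is at most $1+\epsilon$ on $\mathcal S_\ell$. Letting $\epsilon\to0$ gives the lower bound on $\Gamma_{K,\ell}$. The upper bound follows from (\ref{triv}) and $\mathcal T\subseteq\mathcal S_\ell$.
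\end{IEEEproof}

\begin{rem}
The estimates are uniform over the admissible primes. By increasing $q_K$, all the $C_k$ can be made as large as desired, so the loss is not a low-rate effect.
\end{rem}

\section{Multilevel Coding for a Slowly Fading Wire-Tap Channel}
Suppose that the main channel is one of $Y_1,\dots,Y_K$, where $X\to Y_1\to\dots\to Y_K$. The fading state $k$ has probability $\pi_k$, stays fixed during transmission, and is known only to the receiver. As in \cite[Section VI]{bmk}, the eavesdropper's channel law is fixed and known to the transmitter.

In the broadcast strategy, the transmitter uses a code for the corresponding BCE. In fading state $k$ the receiver can decode $W_k,\dots,W_K$, so the average rate is
\[
\bar R=\sum_k\pi_k\sum_{j\ge k}R_j .
\]
A transmitter that knew $k$ would obtain $\bar C=\sum_k\pi_kC_k$. A single wire-tap code, designed for the state that maximizes $\pi_kC_k$, always obtains at least $\bar C/K$.

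\begin{thm}
For every $K\ge2$, $\ell\ge1$ and $\delta>0$, there is a finite-alphabet fading model of this form in which $\bar R\le(1+\delta)\bar C/K$ throughout $\mathcal S_\ell$, while some achievable tuple has $\bar R\ge\bar C/2>0$.
\end{thm}
\begin{IEEEproof}
Take the channel of Theorem \ref{main} and put $\pi_k=\beta/C_k$, where $\beta$ normalizes the probabilities. Then $\bar C=K\beta$. Since $C_{k+1}\le\epsilon C_k$, the coefficient $\sum_{k\le j}\pi_k$ of $R_j$ in $\bar R$ lies between $\beta/C_j$ and $\beta/((1-\epsilon)C_j)$. Thus $\bar R\le\beta(1+\epsilon)/(1-\epsilon)$ on $\mathcal S_\ell$. The point of $\mathcal C$ given by Theorem \ref{main} has $\bar R\ge\beta(1-\epsilon)(K+1)/2$, which exceeds $\bar C/2$ for small $\epsilon$.
\end{IEEEproof}

\begin{rem}
This does not affect the scalar Gaussian model of \cite{bmk}, where the eavesdropper is comparable with every fading state. It shows that an ordering of the fading states alone does not justify layering.
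\end{rem}

\section{Conclusion}
For $K$ physically degraded receivers and an arbitrary eavesdropper, secret superposition has a worst-case loss between $(K+1)/2$ and $K$, for any fixed number of letters. A linear loss also occurs in the broadcast strategy for finite-alphabet slow fading. We have not determined the exact constant, which for two receivers lies between $3/2$ and $2$. Our alphabets are very large, and the loss for small alphabets also remains open.

\appendices
\section{Proof of Theorem \ref{ach}}\label{appA}
We treat $n$ channel uses as one super-letter, with outputs $\mathbf Y_k$ and $\mathbf Z$. The $n$ values of component $k$ are a function of a random variable $V_k$, and $V_1,\dots,V_K$ are independent. We choose them as follows.
\begin{itemize}
\item For $k<\kappa$, $V_k=(F_0,\dots,F_n)$ is uniform on $\mathcal P_{q_k}^{n+1}$, and the component at time $i$ is $(F_{i-1},F_i^\tr)$. Its difference at time $i$ is then $F_{i-1}-F_i$.
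\item For $k=\kappa$, every port at every time is an independent uniform polynomial of the form $\alpha+\alpha'y$, and $V_k$ lists them.
\item For $k>\kappa$, $V_k$ is constant.
\end{itemize}
Put
\[
d_k=I(V_k;\mathbf Y_k)-I(V_k;\mathbf Z|V_{>k})=H(V_k|\mathbf Z,V_{>k})-H(V_k|\mathbf Y_k).
\]
Steps 1--3 are a standard argument showing that rates with $nR_k<d_k$ for $k\le\kappa$ are achievable. Steps 4--6 evaluate $d_k$.

1) \textit{Codebook Generation}: Choose $R_k'>I(V_k;\mathbf Z|V_{>k})$ with $nR_k+R_k'<I(V_k;\mathbf Y_k)$. For each $k\le\kappa$, generate $2^{NnR_k}$ bins of $2^{NR_k'}$ codewords. Each codeword consists of $N$ independent copies of $V_k$.

2) \textit{Encoding and Decoding}: For each $k\le\kappa$, the encoder picks a uniform codeword from bin $W_k$. Receiver $k$ decodes its own codeword by joint typicality. Averaged over the codebooks, the other codewords are i.i.d. Hence the average error probability tends to zero as $N\to\infty$.

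3) \textit{Equivocation Calculation}: We use the soft-covering lemma \cite{hv,cuff}. It states the following for a memoryless channel from $V$ to $O$. If $2^{NR'}$ codewords are drawn i.i.d. and $R'>I(V;O)$, then the output law of a uniformly chosen codeword approaches the i.i.d. output law in expected total variation.

Fix the messages and the codebooks. Let $\mu_k$ be the law of $\mathbf Z^N$ when the first $k$ codewords are replaced by fresh i.i.d. sequences. By convexity, the distance between $\mu_{k-1}$ and $\mu_k$ is at most the average distance conditioned on the codewords with indices above $k$. Averaged over their codebooks, these codewords are i.i.d. and independent of codebook $k$. Soft covering with $O=(V_{>k},\mathbf Z)$ therefore shows that the expected distance tends to zero.

The law $\mu_\kappa$ does not depend on the messages. The triangle inequality and the continuity of entropy give $I(W_1,\dots,W_K;\mathbf Z^N)/N\to0$ on average over the codebooks. So some sequence of codebooks is both reliable and secure.

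4) \textit{Regular State Sequences}: Call a time $i\le n$ a \emph{$k$-cut} if $J_i\ge k$. The difference $D_k$ is shown to everybody at all other times, and component $k$ is tested at the times with $J_i>k$. Call the state sequence \emph{regular} if all seeds have $s\neq0$ and, for every $k$ and any two consecutive $k$-cuts $i<i'$:
\begin{itemize}
\item at least one of $J_i,J_{i'}$ equals $k$;
\item in component $k$, the seed $(g,s)$ of the first port at time $i'$ and the seed $(h,t)$ of the second port at time $i$ satisfy the condition of Lemma \ref{alg}(c).
\end{itemize}
For $k<K$, the expected number of violations of the first item is at most
\[
\frac{n\big(\sum_{j>k}r_j\big)^2}{r_k}\le\frac{4N_{k+1}^2}{N_k}\le\frac4m .
\]
The condition of Lemma \ref{alg}(c) involves a nonzero polynomial of degree five, so it fails with probability at most $5/q_k$. The sequence is therefore irregular with probability at most $4K/m+7Kn/q_K\le11K/m$.

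For a given $k$, let $\nu$ be the number of $k$-cuts and $\nu'$ the number of times with $J_i>k$. The variable $\nu$ is binomial with mean between $N_k$ and $2N_k$. Using the Cauchy--Schwarz inequality for the last estimate,
\begin{equation}\label{counts}
\E\nu\ge N_k,\qquad\E\nu'=o(N_k),\qquad\E[(\nu+1)\mathbf 1_{\text{irregular}}]=o(N_k).
\end{equation}

5) \textit{The Tests Do Not Leak}: Fix a regular state sequence. Let $\mathbf Z_k$ consist of all the outputs $D_k$, $B_k$ and $T_{jk}$, $j>k$, that the eavesdropper receives. Thus $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_K)$, and $\mathbf Z_k$ is a function of $V_{\ge k}$.

Let $k<\kappa$. The $k$-cuts divide $F_0,\dots,F_n$ into $\nu+1$ \emph{runs}, a cut at time $i$ separating $F_{i-1}$ from $F_i$. Adding one polynomial $\Lambda$ to every member of a run changes no observed difference. It adds $\Lambda^\tr$ to the second port at the cut on the left of the run, and $\Lambda$ to the first port at the cut on its right.

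Now $\mathbf Z_k$ is a linear function of $V_k$ plus a vector that depends on $V_{>k}$. This vector is supported on the padded coordinates $c_k+G_{jk}(X_j)$ of the tests. Consider one padded coordinate and the run adjacent to its port. By regularity, the other end of that run is either a $B$-view or an end of the super-letter. Add to the run a multiple of the polynomial $\Lambda_1$ of Lemma \ref{alg}(b), or of $\Lambda_1^\tr$ if the test is on the left. Since $s\ne0$, this changes the chosen coordinate by any desired amount. It changes nothing else in $\mathbf Z_k$.

So the added vector always lies in the image of the linear map. Since $V_k$ is uniform, $\mathbf Z_k$ is independent of $V_{>k}$. By induction on $k$,
\begin{equation}\label{indep}
\mathbf Z_{<k}\text{ is independent of }V_{\ge k},\qquad k\le\kappa .
\end{equation}
In particular, $H(V_k|\mathbf Z,V_{>k})=H(V_k|\mathbf Z_k,V_{>k})$ for a regular state sequence.

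6) \textit{Rate Calculation}: Let $d_k(\sigma)$ be the value of $d_k$ conditioned on the state sequence $\sigma$, so that $d_k=\E\,d_k(\sigma)$.

First let $k<\kappa$. The differences leave one unknown polynomial per run. Hence $d_k(\sigma)\ge-6(\nu+1)L_k$ for every $\sigma$. Suppose $\sigma$ is regular. All but at most $2+2\nu'$ runs lie between two cuts of mode $k$. Receiver $k$ determines each such run, by Lemma \ref{alg}(c). By Lemma \ref{alg}(a), each such run contributes one dimension to the kernel of the eavesdropper's linear map. Therefore
\[
d_k(\sigma)\ge(\nu-1-2\nu')L_k-6(2+2\nu')L_k=(\nu-13-14\nu')L_k .
\]
By (\ref{counts}), $d_k\ge(1-o(1))N_kL_k$.

Now let $k=\kappa$. Its $n$ inputs are independent, with entropy $4L_k$ each. Outside the cuts, both $\mathbf Y_k$ and $\mathbf Z$ show the difference and depend on this component in no other way. Hence $d_k(\sigma)\ge-4\nu L_k$ for every $\sigma$. Suppose $\sigma$ is regular. At a cut of mode $k$, the view $A_{g,s}(\alpha+\alpha'y)=\alpha+\alpha'g+s\alpha'x$ reveals two symbols per port, and $B_g$ reveals one. By (\ref{indep}),
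\[
d_k(\sigma)\ge2(\nu-\nu')L_k-4\nu'L_k .
\]
By (\ref{counts}), $d_k\ge(2-o(1))N_kL_k$. Dividing by $n$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{conv}}\label{appB}
In this appendix, all information quantities are conditioned on the seeds and on the functions $G_{jk}$. We may assume that $U_k$ includes $U_{k+1}$, since this does not change any $\Delta_k$. Write $Q=U_{K+1}$.

Apply Lemma \ref{ent} to one port at a time, placing the view and the seed of the other port in the side information. If $(X_k,S)$ is independent of the seeds of component $k$, this gives
\begin{align}
H(A_k|S)-H(B_k|S)&\ge-o(L_k),\label{f1}\\
H(A_k|S)-H(B_k|S)&\le2L_k-H(c_k|A_k,S)+o(L_k).\label{f2}
\end{align}
Also $H(D_{>k})=o(L_k)$, by (\ref{scales}).

We first bound the contribution of a single channel use. Let $Z^{[k]}=(D_{>k},B_k,T_{k1},\dots,T_{k,k-1})$ be the eavesdropper's output in mode $k$.

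\begin{lem}\label{one}
Let $(U_1,\dots,U_{K+1},X)$ be independent of the state, with $U_k$ including $U_{k+1}$. Define
\[
\delta_k=I(U_k;D_{>k},A_k|U_{k+1})-I(U_k;Z^{[k]}|U_{k+1}),\qquad\lambda_k=I(U_{k+1};B_k|Q).
\]
There are numbers $p_k\ge0$ with $\sum_kp_k\le1$ such that $\delta_k\le2p_kL_k+\lambda_k+o(L_k)$ for all $k$.
\end{lem}
\begin{IEEEproof}
Put $\tau_k=q_k^{1/m}$. Let $\mathcal L_k$ be the set of values of $c_k$ whose conditional probability, given $Q$, $A_k$ and the seeds of component $k$, is at least $\tau_k/q_k^2$. Then $|\mathcal L_k|\le q_k^2/\tau_k$. Define the decreasing events
\[
E_k=\{c_j\notin\mathcal L_j\text{ for all }j<k\},\qquad k=1,\dots,K+1,
\]
and put $p_k=\Pr(E_k)-\Pr(E_{k+1})$. These numbers are nonnegative and sum to at most one.

Conditioning on the indicator of $E_k$ changes a mutual information by at most one bit, and $H(D_{>k})=o(L_k)$. Hence
\begin{equation}\label{split}
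\delta_k\le\sum_{E\in\{E_k,E_k^c\}}\Pr(E)\big[I(U_k;A_k|U_{k+1},E)-I(U_k;Z^{[k]}|U_{k+1},E)\big]+o(L_k).
\end{equation}

\emph{The event $E_k^c$.} Call $\xi\in\mathcal P_{q_k}^2$ a candidate if, for some $j<k$,
\[
c_j+G_{kj}(X_k)-G_{kj}(\xi)\in\mathcal L_j .
\]
The set of candidates is determined by $Z^{[k]}$, $Q$ and the state. On $E_k^c$ it contains $X_k$. For $\xi\ne X_k$, the value $G_{kj}(\xi)$ is uniform given $Q$, $X$, the seeds and $G_{kj}(X_k)$. Since $\tau_j\ge q_k^m$ for $j<k$, the probability that a wrong candidate exists is at most
\[
\sum_{j<k}q_k^{12}/\tau_j\le Kq_k^{12-m}=o(1).
\]
The term of (\ref{split}) with $E=E_k^c$ is at most $\Pr(E_k^c)H(X_k|Z^{[k]},Q,E_k^c)$. By Fano's inequality, this is $o(L_k)$.

\emph{The event $E_k$.} This event is determined by $Q$, $X$ and the seeds of the components $j<k$. Conditioned on it, the seeds of component $k$ remain uniform and independent of $(U_1,X)$ and of the rest of the state. So (\ref{f1}) and (\ref{f2}) apply. The bracket in (\ref{split}) with $E=E_k$ is at most
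\begin{align*}
&I(U_k;A_k|U_{k+1},E_k)-I(U_k;B_k|U_{k+1},E_k)\\
&\quad\stackrel{(a)}{\le}H(A_k|U_{k+1},E_k)-H(B_k|U_{k+1},E_k)+o(L_k)\\
&\quad\stackrel{(b)}{\le}H(A_k|Q,E_k)-H(B_k|Q,E_k)+I(U_{k+1};B_k|Q,E_k)+o(L_k)\\
&\quad\stackrel{(c)}{\le}2L_k-H(c_k|A_k,Q,E_k)+I(U_{k+1};B_k|Q,E_k)+o(L_k),
\end{align*}
where $(a)$ is (\ref{f1}) given $U_k$, $(b)$ holds because $U_{k+1}$ includes $Q$, and $(c)$ is (\ref{f2}) given $Q$. Moreover, $\Pr(E_k)I(U_{k+1};B_k|Q,E_k)\le\lambda_k+1$.

It remains to bound the entropy of the pad. Let $O$ consist of $A_k$, $Q$, all seeds and all the functions $G$. We have $p(c_k|O,E_k)\le p(c_k|O)/\Pr(E_k|O)$, and $u\log(1/u)\le1$ on $[0,1]$. Therefore
\[
\Pr(E_k)H(c_k|A_k,Q,E_k)\ge\E\Big[\mathbf 1_{E_k}\log\frac1{p(c_k|O)}\Big]-1\ge\Pr(E_{k+1})\Big(2-\frac1m\Big)L_k-1 .
\]
The last step holds because $p(c_k|O)<\tau_k/q_k^2$ on $E_{k+1}$. Substituting these bounds in (\ref{split}) proves the lemma.
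\end{IEEEproof}

Now take a chain for $\ell$ channel uses such that $\ell R$ satisfies (\ref{sup}). For $i\le\ell$, let $S_i$ consist of all differences of all components at the times other than $i$. Apply Lemma \ref{one} to the input at time $i$, with $(U_k,S_i)$ in place of $U_k$ for $k=1,\dots,K+1$. Denote the resulting quantities by $\delta_{k,i}$, $\lambda_{k,i}$ and $p_{k,i}$.

We average over the modes $J_1,\dots,J_\ell$. Call a mode sequence \emph{$(k,i)$-simple} if $J_i=k$ and all other modes are zero. It has probability $\rho_k=r_kr_0^{\ell-1}=(1-o(1))r_k$. Conditioned on it, $\Delta_k$ equals $\delta_{k,i}$, because both outputs contain $S_i$.

Conditioned on any mode sequence, and for any auxiliary variables $U,U'$,
\begin{equation}\label{crude}
I(U;Y_k^\ell|U')-I(U;Z^\ell|U')\le H(Y_k^\ell|Z^\ell)\le6L_k\,|\{i:J_i\ge k\}| .
\end{equation}
The count on the right has mean $\ell\sum_{j\ge k}r_j$. The $(k,i)$-simple sequences contribute $\ell\rho_k$ to this mean, so all other sequences contribute $o(r_k)$. Hence
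\begin{equation}\label{Dk}
\Delta_k\le\rho_k\sum_i\delta_{k,i}+o(r_kL_k).
\end{equation}

Next we show that the $\lambda_{k,i}$ are negligible. They vanish for $k=K$. For $k<K$,
\begin{align*}
0&\stackrel{(a)}{\le}\sum_{j>k}\Delta_j\stackrel{(b)}{\le}I(U_{k+1};Y_{k+1}^\ell|Q)-I(U_{k+1};Z^\ell|Q)\\
&\stackrel{(c)}{\le}-\rho_k\sum_iI(U_{k+1};B_{k,i}|Q,S_i,D_{>k,i})+6\ell L_{k+1}\sum_{j>k}r_j\\
&\stackrel{(d)}{\le}-\rho_k\sum_i\lambda_{k,i}+o(r_kL_k).
\end{align*}
Here $(a)$ follows from (\ref{sup}) and $R\ge0$, and $(b)$ from degradedness and the chain rule. For $(c)$, note that under a $(k,i)$-simple sequence receiver $k+1$ sees only $(S_i,D_{>k,i})$, while the eavesdropper sees this and $B_{k,i}$. The other sequences are bounded by (\ref{crude}) with $k+1$ in place of $k$. Step $(d)$ uses $H(D_{>k,i})=o(L_k)$ and (\ref{scales}). Thus $\sum_i\lambda_{k,i}=o(L_k)$.

Lemma \ref{one} and (\ref{Dk}) now give $\Delta_k\le2r_kL_k\big(\sum_ip_{k,i}+o(1)\big)$ for every $k$. In particular $\sum_{j>k}\Delta_j\le o(r_kL_k)$, by (\ref{scales}). So (\ref{sup}) yields
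\[
\frac{R_k}{2r_kL_k}\le\frac1\ell\sum_ip_{k,i}+o(1).
\]
Sum over $k$ and use $\sum_kp_{k,i}\le1$. The resulting bound is uniform over chains, so it holds on the closure $\mathcal S_\ell$. \hfill$\blacksquare$

\section{Lemmas on Quadratic Polynomials}\label{appC}
\begin{IEEEproof}[Proof of Lemma \ref{alg}]
We have $B_h(P^\tr)=P(h,x)$, so (a) and (b) follow by substitution. For (c), write
\[
P=e_0+e_1(x-h)+e_2(y-g)+e_{11}(x-h)^2+e_{12}(x-h)(y-g)+e_{22}(y-g)^2 .
\]
The conditions $A_{g,s}(P)=0$ and $A_{h,t}(P^\tr)=0$ read, respectively,
\begin{align*}
e_0+sh\,e_2&=0,&e_1+s\,e_2+sh\,e_{12}&=0,&e_{11}+s\,e_{12}&=0,\\
e_0+tg\,e_1&=0,&e_2+t\,e_1+tg\,e_{12}&=0,&e_{22}+t\,e_{12}&=0 .
\end{align*}
Eliminating $e_0$, $e_{11}$ and $e_{22}$ leaves a system in $(e_1,e_2,e_{12})$ with determinant
\[
\det\begin{pmatrix}-tg&sh&0\\1&s&sh\\t&1&tg\end{pmatrix}=st(sh^2-tg^2).
\]
When it is nonzero, $P=0$.
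\end{IEEEproof}

To prove Lemma \ref{ent}, we may condition on the value of $S$ and omit it. Put $\eta=1/L<1/2$ and $d=\lfloor\eta q\rfloor$. We use two elementary facts.
\begin{itemize}
\item A subset of $\F_q^b$ with at most $(\eta q)^b/b!$ points lies in the zero set of a nonzero polynomial of degree at most $d$. This is because the number $\binom{d+b}{b}$ of coefficients exceeds the number of points.
\item A nonzero polynomial of degree at most $d$ vanishes on at most a fraction $\eta$ of $\F_q^b$. This is the Schwartz--Zippel bound.
\end{itemize}

Inequality (\ref{e1}) is an entropy form of the Kakeya and merger estimates of \cite{dw,eot}. We include a proof, which combines Dvir's argument \cite{dvir} with the random translations used in \cite{eot}.

\begin{IEEEproof}[Proof of (\ref{e1})]
Fix $g$. Then $A=B+sB'$, where $B$ and $B'$ are random vectors in $\F_q^3$ that are jointly independent of $s$. Let $p_s$ be the law of $A$ given $s$, and let $p$ be the law of $B$. For $M\ge1$, define
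\[
\mathcal E=\{(s,a):p_s(a)\ge1/M\}\subseteq\F_q^4,\qquad\text{so that}\quad|\mathcal E|\le qM .
\]
Let $\mathcal D$ be the set of $b\in\F_q^3$ for which some line $\{(s,b+sb'):s\in\F_q\}$ has more than $\eta q$ points in $\mathcal E$. We claim that $|\mathcal D|\le48M/\eta^4$.

Suppose not. On average, $\lceil q^3/|\mathcal D|\rceil$ independent uniform translates of $\mathcal D$ cover at least a fraction $1-1/e$ of $\F_q^3$. Fix translations that cover more than half, and apply them to the last three coordinates of $\mathcal E$. The union of the translates of $\mathcal E$ has at most $2q^4M/|\mathcal D|<(\eta q)^4/24$ points. So a nonzero polynomial $\Phi(s,a)$ of degree at most $d$ vanishes on it.

Each translated line contains more than $d$ zeros of $\Phi$, so $\Phi$ restricts to the zero polynomial on it. Write $\Phi=s^f\Psi$, with $\Psi$ not divisible by $s$. Then $\Psi$ also restricts to zero on these lines. The nonzero polynomial $\Psi(0,\cdot)$ therefore vanishes on more than half of $\F_q^3$. This contradiction proves the claim.

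It follows that
\[
\Pr\Big(p_s(A)\ge\frac1M\Big)\le\eta+\Pr(B\in\mathcal D)\le2\eta+\Pr\Big(p(B)\ge\frac{\eta^5}{48M}\Big).
\]
Put $\imath_A=-\log p_s(A)$, $\imath_B=-\log p(B)$ and $\omega=\log(48/\eta^5)$. For every $u\ge0$, we have shown that
\[
\Pr(\imath_A>u)\ge\Pr(\imath_B>u+\omega)-2\eta .
\]
Integrate over $0\le u\le3L$, and use $\Pr(\imath_B>3L+u)\le2^{-u}$ for the remaining tail. This gives
\[
H(A|s)\ge H(B)-\omega-\log e-6\eta L\ge H(B)-\theta .
\]
Averaging over $g$ proves (\ref{e1}).
\end{IEEEproof}

For (\ref{e2}) we use the observation behind the joints theorem \cite{gk,qui}: the tangents at a point to curves lying in a surface are confined to a plane.

\begin{IEEEproof}[Proof of (\ref{e2})]
Write $P=u(y)+v(y)x+cx^2$, where $\deg u\le2$ and $\deg v\le1$. Then
\[
B=(u(g),v(g),c),\qquad A=\big(u(g),\;v(g)+su'(g),\;c+sv'(g)\big).
\]
Since $B$ contains $c$, we may condition on $c$. It then suffices to prove $H(A)\le H(B)+L+\theta$ for constant $c$.

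Let $p_g$ be the law of $\zeta=(u(g),v(g))$, and define
\[
\mathcal E=\{(g,z):p_g(z)\ge6/(\eta^3q^2)\}\subseteq\F_q^3 .
\]
This set has at most $(\eta q)^3/6$ points, so a nonzero polynomial $\Phi$ of degree at most $d$ vanishes on it. For $w\in\mathcal E$, let $\mu(w)\ge1$ be the least order of a partial derivative of $\Phi$ that is nonzero at $w$. It exists by Taylor's formula, because $q$ is prime and $d<q$. Fix a partial derivative $\Psi_w$ of order $\mu(w)-1$ with $\nabla\Psi_w(w)\ne0$, and put
\[
\mathcal N(w)=\{(\alpha,\beta)\in\F_q^2:\nabla\Psi_w(w)\cdot(1,\alpha,\beta)=0\}.
\]
This set has at most $q$ elements, and it does not depend on the realization of $P$.

Fix $P$ and consider the curve $\gamma(y)=(y,u(y),v(y))$. Choose a partial derivative of $\Phi$, of least order $\mu\ge0$, whose composition with $\gamma$ is a nonzero polynomial. One exists, since some derivative of $\Phi$ is a nonzero constant. The composition has at most $2d$ roots, which we call \emph{exceptional}.

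Suppose $g$ is not exceptional and $w=\gamma(g)\in\mathcal E$. Then $\mu(w)=\mu$, so $\Psi_w\circ\gamma$ is the zero polynomial. Differentiating it at $g$ gives
\begin{equation}\label{tangent}
(u'(g),v'(g))\in\mathcal N(g,\zeta).
\end{equation}

For each seed, define a function on $\F_q^3$ by
\[
\varphi(a)=\frac1{2q^3}+\frac1{2q}\sum_{z:(g,z)\in\mathcal E}p_g(z)\sum_{(\alpha,\beta)\in\mathcal N(g,z)}\mathbf 1\{a=(z_1,\,z_2+s\alpha,\,c+s\beta)\}.
\]
Its values sum to at most one, so $H(A)\le\E[-\log\varphi(A)]$. We always have $-\log\varphi(A)\le1+3L$. If $g$ is not exceptional, we also have
\[
-\log\varphi(A)\le L-\log p_g(\zeta)+\log(12/\eta^3).
\]
For $(g,\zeta)\notin\mathcal E$, this follows from the first term of $\varphi$ and the definition of $\mathcal E$. For $(g,\zeta)\in\mathcal E$, it follows from the second term and (\ref{tangent}). Finally, $g$ is exceptional with probability at most $2\eta$. Hence
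\[
H(A)\le H(B)+L+\log(12/\eta^3)+6\eta L\le H(B)+L+\theta ,
\]
as required.
\end{IEEEproof}

\end{document}
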